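# The Parallel Cost of Introductions in Procedural Choreographies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Procedural Choreographies (PC), a newly started process can communicate only with its creator until it is introduced to others. Cruz-Filipe and Montesi, who defined the language, suggest that missing introductions could be inferred automatically. We ask how much parallelism this must cost.

A computation with $n$ processes and parallel depth $T$ can be given its introductions within depth $O(T+T\log n/\log T)$, and this is optimal. In terms of $T$ alone, the worst case is $\Theta(T^2/\log T)$. We also determine, up to constant factors, how much auxiliary processes reduce this cost.

Each run of a fixed recursive program can be repaired with constant slowdown. However, there is a program with one procedure that becomes exponentially slower wherever introductions are inserted in its body. For programs that announce their choices, including this one, a translation with auxiliary processes removes that loss.

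## 1 Introduction

Many concurrent programs create their participants at runtime. A new process is known only to its creator, so its name must be passed around before it can talk to anyone else. This bookkeeping computes nothing, and one would like to leave it to a compiler.

Procedural Choreographies (PC) [5] make the bookkeeping explicit. The semantics maintains a graph of connections, and the action `p: q <-> r` lets a process `p` introduce two of its neighbours to each other. A type system checks that processes are connected before they communicate. Parallelism is implicit: actions on disjoint processes can run at the same time.

These features interfere. An introduction occupies three processes, so it can order actions that were independent. In their remark on inferring introductions, Cruz-Filipe and Montesi note that the position of an inferred introduction affects behaviour, but they do not quantify the effect. We ask:

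> How much implicit parallelism must a choreography lose in order to become typable?

*Example 1.* In the following procedure, `coin` is a local coin flip.

```
X(p) = if p.coin then 0 else
         p start r;  X<p>;              // call A1
         p start q;  X<p>;              // call A2
         X<r>;                          // call A3
         q.* -> r;   X<q>;              // call A4
         q.* -> p
```

It is untypable, because `q` and `r` have never met. One introduction, `p: q <-> r`, is enough, but every position for it has a cost. Before $A_3$, it makes $A_3$ wait for $A_1$. After $A_2$, it makes $A_4$ wait for $A_2$. If we swap $A_2$ and $A_3$ and put it between them, it makes $A_2$ wait for $A_3$. All three pairs of calls were independent, and recursion compounds the loss.

### 1.1 Contributions

We call an auxiliary process that only starts and introduces others a *helper*.

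***A tight bound.*** For computations with $n$ processes and depth $T$, and with $h$ helpers allowed per process, the optimal worst-case depth after adding introductions is
$$\Theta\Big(T+\frac{T\log n}{(1+h)\log T}\Big)$$
(§ 3). The lower bound also holds for asynchronous communication.

***Recursive programs.*** If each procedure of a program mentions at most $k$ process names, then each of its runs can be repaired without helpers and with slowdown $k^{O(1)}$ (§ 4). The bound is independent of the number of processes that the run creates.

***Inference in the source.*** Inserting introductions in the procedure bodies, as suggested in [5], can force depth $T$ to become $2^{\Omega(T)}$. For programs whose choices are announced to the processes concerned, we give a translation with helpers that has constant slowdown and adds no dependency between the original actions (§ 5).

## 2 Parallel Depth in Procedural Choreographies

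We recall what we need from [5]. Logarithms are in base 2. We assume that data types are respected, so that typability depends only on connections.

***Syntax.*** We use four kinds of *actions*, each on pairwise distinct processes:

- a *message* $p\to q$, which is a value communication or a selection $p\to q[l]$;
- a *start* $p\ \mathsf{start}\ q$, which binds $q$;
- an *introduction* $p:q\leftrightarrow r$;
- a *test* at $p$, which is the instruction $\mathsf{if}\ p.e\ \mathsf{then}\ \mathbf 0\ \mathsf{else}\ \mathbf 0$.

A *program* consists of a main choreography and procedure definitions, built from actions, conditionals and calls by sequencing. The free names of a procedure body are its parameters, and the arguments of a call are distinct. The main choreography has one free name, the *root*.

A *trace* is a main choreography that is a finite sequence of actions. Given a program, unfold its calls and replace each conditional by a test followed by one of its branches. If the result is finite, we call it a *run*. All choices of branches are allowed. A program or trace is *plain* if it has no introductions.

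***Semantics.*** Execution begins with the root alone. The action $p\ \mathsf{start}\ q$ adds the edge $pq$ to the connection graph. A message $p\to q$ requires $pq$. An introduction $p:q\leftrightarrow r$ requires $pq$ and $pr$, and adds $qr$. Edges are never removed.

A trace is typable exactly when all these requirements are met. For programs, the type system also gives each procedure an input graph, required at its calls, and an output graph, available afterwards.

We write $C\equiv C'$ if $C'$ arises from $C$ by repeatedly swapping adjacent actions or instructions that have no process in common.

***Depth.*** A *chain* in a sequence of actions is a subsequence in which consecutive actions share a process. The *depth* is the length of a longest chain. It is invariant under $\equiv$ and subadditive under concatenation.

The $t$-th *round* $R_t$ of a trace $C$ consists of the actions $\eta$ such that the longest chain ending at $\eta$ has length $t$. Actions in one round have no process in common, and $C\equiv R_1;\dots;R_T$, where $T$ is the depth. Thus $T$ is the running time when every action takes one step and happens as early as possible. A round at most doubles the population, so $C$ has at most $2^T$ processes.

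**Definition 1 (Repair).** A *repair* of a plain trace $C$ is a typable trace obtained from some $C'\equiv C$ by inserting introductions and starts of fresh processes. The fresh processes are its *helpers*.

A repair preserves the order of the original actions at each process, and hence the values computed. It is at least as deep as $C$. The ratio of the two depths is its *slowdown*.

## 3 The Cost of Repairing a Trace

Any trace can be repaired by introducing every process to the root and letting the root make all other introductions. This can take depth exponential in $T$. Spreading the work does much better. All proofs are in the Appendix.

**Theorem 1 (Upper bound).** *Let $C$ be a plain trace with $n\ge2$ processes and depth $T\ge2$, and let $h\ge0$ be an integer. Then $C$ has a repair with at most $hn$ helpers and depth*
$$O\Big(T+\frac{T\log n}{(1+h)\log T}\Big).$$
*It can be computed in polynomial time.*

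For $h=0$, the difficulty is that introductions must be routed through a population that is still growing, possibly very unevenly. We keep a de Bruijn network of degree about $\sqrt T$ on the oldest processes, which act as proxies for the younger ones. Rebuilding this network is too expensive to do in every round, but it is needed only when the population doubles.

**Theorem 2 (Lower bound).** *Let $n\ge4$ be a power of two, and let $T\ge2\log n$ and $h\ge0$ be integers. There is a plain trace with $n$ processes and depth $T$ such that every repair with at most $hn$ helpers has depth at least*
$$\max\Big\{T,\ \frac{T\log n}{96(1+h)\log T}\Big\}.$$

In a plain trace, the choice of a recipient can carry about $\log n$ bits. In a typable trace of depth $S$, a process knows at most $S$ others, so an action carries only $O(\log S)$ bits.

Theorem 1 with $n\le2^T$ and Theorem 2 with $n=2^{\lfloor T/2\rfloor}$ give the cost in terms of depth alone.

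**Corollary 1.** *The worst-case depth of an optimal helper-free repair of a plain trace of depth $T$ is $\Theta(T^2/\log T)$.*

The theorems also locate the threshold. Without helpers, the worst-case slowdown is bounded exactly when $n\le T^{O(1)}$. Beyond that range, $\Theta(\log n/\log T)$ helpers per process are necessary and sufficient for bounded slowdown.

*Remark 1 (Asynchrony).* In the asynchronous semantics of [5], sending and receiving are separate steps. Theorem 2 remains true if a repair is measured by the rounds of an asynchronous execution, with one step per process in each round.

## 4 Runs of Recursive Programs

The hard traces of Theorem 2 have no short description. We now turn to traces generated by a fixed program. The *width* of a program is the largest number of process names, free or bound, in its main choreography or in one procedure body.

**Theorem 3 (Constant slowdown).** *Every run of depth $T$ of a plain program of width $k\ge2$ has a helper-free repair of depth $k^{O(1)}T$.*

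This does not follow from Theorem 1, since programs of constant width, such as merge sort, can start $2^{\Omega(T)}$ processes in depth $T$. Nor is it enough to introduce every new process to all names in scope, as Example 1 shows.

The proof represents processes as tokens moving at unit speed on a tree, each node of which is visited $O(k)$ times. A newly started process takes permanent responsibility for at most two nodes. These nodes divide the tree into regions containing few tokens, and introductions are made by the processes responsible for the regions.

*Remark 2.* Some dependence on $k$ is necessary. A trace with $k$ processes is itself a program of width $k$, so Theorem 2 gives slowdown $\Omega(\log k/\log\log k)$.

## 5 Inferring Introductions in the Source

Theorem 3 repairs each run separately. A compiler must produce one program that serves all runs.

### 5.1 Placements

**Definition 2 (Placement).** A *placement* for a plain program is a typable program obtained by reordering its main choreography and procedure bodies with $\equiv$ and then inserting introductions. Runs of the two programs *correspond* if they make the same choices.

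This covers both options mentioned in [5]: an introduction may go inside a procedure or in its caller.

**Theorem 4 (Exponential slowdown).**

1. *Every plain program of width $k$ has a placement in which runs of depth $T$ become runs of depth at most $kT2^T$.*
2. *Let $P$ be the program of Example 1, with main choreography `X<p>`. For every placement for $P$ and every $d\ge0$, some run of $P$ has depth at most $7d+1$ while the corresponding run of the placement has depth at least $2^d$.*

### 5.2 A Translation with Helpers

A compiler should also preserve projectability. In [5], this requires that a process which does not decide a conditional behave identically in both branches until a selection tells them apart. We consider programs that make these selections immediately.

**Definition 3 (Announced program).** A plain program is *announced* if every procedure has the form
$$\begin{aligned}X(p,q_1,\dots,q_j)=\mathsf{if}\ p.e\ &\mathsf{then}\ \ p\to q_1[l_1];\dots;p\to q_j[l_1];\,C_1\\ &\mathsf{else}\ \ \ p\to q_1[l_2];\dots;p\to q_j[l_2];\,C_2\end{aligned}$$
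with $j\ge0$ and $l_1\ne l_2$, and if $C_1$, $C_2$ and the main choreography are sequences of messages, starts and calls.

Example 1 and the merge sort of [5] are announced. The two download procedures of [5] also have this form, once their introductions are erased and their parameters reordered.

Fix a branch $C_i$. Each message $u\to v$ in it makes a *demand* $(u,v)$. Each call $Y\langle u,v_1,\dots,v_r\rangle$ makes the demands $(u,v_1),\dots,(u,v_r)$.

Every demand $(u,v)$ gets two fresh helpers: $a$ with *target* $u$, and $b$ with target $v$. The *lineage* of a helper is the sequence of names that begins with a parameter, ends with its target, and in which each name starts the next in $C_i$. The helper will be handed down this sequence.

***Translation.*** Give $X$ additional parameters $a_1,b_1,\dots,a_j,b_j$. Its input graph is the union of the paths $p,a_c,b_c,q_c$ for $1\le c\le j$. Rewrite branch $i$ as follows.

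1. For each demand, with helpers $a,b$, perform $p\ \mathsf{start}\ a;\ p\ \mathsf{start}\ b;\ p:a\leftrightarrow b$.
2. For $c=1,\dots,j$, perform $a_c:p\leftrightarrow b_c;\ b_c:p\leftrightarrow q_c;\ p\to q_c[l_i]$, followed by $p:q_c\leftrightarrow g$ for each helper $g$ whose lineage begins with $q_c$.
3. Perform $C_i$ with three changes.
   - After $u\ \mathsf{start}\ v$, insert $u:v\leftrightarrow g$ for each helper $g$ whose lineage contains $v$.
   - Before a message $u\to v$ with helpers $a,b$, insert $a:u\leftrightarrow b;\ b:u\leftrightarrow v$.
   - Pass to each call the helpers of its demands.

The main choreography is treated as a branch with $j=0$ and with the root as $p$.

**Theorem 5 (Inference with helpers).** *The translation of an announced program is typable and projectable. Each of its runs is a repair of the corresponding original run, and two original actions lie on a common chain in one run if and only if they do in the other. Depth $T$ becomes $O(N(T+1))$, where $N$ bounds the size of the main choreography and of each body.*

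*Example 2.* For Example 1 we obtain the following code. We omit the helpers of the last message, whose edge exists anyway.

```
X(p) = if p.coin then 0 else
         p start a;  p start b;   p: a <-> b;
         p start r;  p: r <-> b;  X<p>;
         p start q;  p: q <-> a;  X<p>;  X<r>;
         a: q <-> b; b: q <-> r;  q.* -> r;  X<q>;
         q.* -> p
```

The helpers now wait for `q` and `r`, and `p` is free to continue.

## 6 Discussion, Future and Related Work

***Choreographic programming.*** The closest work is the remark on inferring introductions in [5]. Introductions are written by hand in the algorithms of [6] and recovered from process code in [11]. The calculus of [18] distributes the names of spawned processes by explicit messages. Bates et al. [1] predict the latency of a given choreography. We know of no earlier bound on the depth that must be added to establish connections. Our announced programs resemble the broadcasting of conditionals in HasChor [20].

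***Dynamic message sequence charts.*** Leucker, Madhusudan and Mukhopadhyay [12] exploit the tree structure of recursively generated scenarios for model checking. Lemma 5 below is a form of the same observation. Bollig and Hélouët [3] decide whether the identities that senders need can reach them along the existing messages. We add actions for this purpose and bound their cost.

***Overlay networks.*** Scheideler and Setzer [19] minimise the total number of introductions and related operations needed to transform one graph into another. Michail, Skretas and Spirakis [15] and Götte et al. [8] give distributed algorithms for building networks of small diameter on a fixed set of nodes. Mertzios et al. [13] grow a target graph from one vertex, allowing arbitrarily many edges at the birth of a vertex and none between older vertices. These works aim at a final graph. In our problem, both the births and the uses of edges are prescribed by a computation, and a process takes part in one action per round.

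***Techniques.*** Lemma 2 is Beneš's rearrangement argument [2] applied to de Bruijn graphs, whose trade-off between degree and route length is also used in Koorde [9]. Counting arguments give trade-offs between size and slowdown for universal networks [14]. There the host network is fixed and forwards data, whereas a repair may depend on the trace and must create every edge that the trace uses. Theorem 3 uses the tree-partition theorem of [7], and assigns branching nodes to processes much as PATRICIA tries assign them to keys [16].

***Open questions.*** Theorem 4 concerns placements in the given bodies. It does not rule out a fast helper-free compiler that also unfolds or restructures procedures. We do not know whether Theorem 5 extends to all projectable programs. The optimal slowdown in Theorem 3 lies between $\Omega(\log k/\log\log k)$ and $k^{O(1)}$.

## A Detailed Proofs

### A.1 Repairing traces

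Two processes are *linked* if they are equal or adjacent in the current connection graph. A *walk* is a sequence of processes in which consecutive ones are linked.

**Lemma 1 (Shortcuts).** *Consider a family of walks with at most $\lambda$ steps each, such that every process lies on at most $c$ of them. The ends of all these walks can be linked by introductions in depth at most $\lambda(\lambda+1)c$.*

*Proof.* Shorten each walk to a path $v_0,\dots,v_r$. The introductions $v_i:v_0\leftrightarrow v_{i+1}$, for $i=1,\dots,r-1$, link its ends. Each path meets fewer than $(\lambda+1)c$ others. Greedy colouring therefore splits the family into at most $(\lambda+1)c$ classes of disjoint paths, and each class takes depth at most $\lambda$. ∎

Let $m\ge1$ and $D\ge2$ be powers of two. The de Bruijn multigraph $B(m,D)$ has vertex set $\mathbb Z_m=\{0,\dots,m-1\}$ and arcs $(x,\,(Dx+a)\bmod m)$ for $0\le a<D$. All its in-degrees and out-degrees equal $D$. A multigraph on numbered processes is *present* if the ends of each arc are linked.

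**Lemma 2 (Routing).** *Suppose that $B(m,D)$ is present and $D^\ell\ge m$. Any directed multigraph $H$ on $\mathbb Z_m$ with in-degrees and out-degrees at most $\Delta$ can be made present by introductions in depth $O(\Delta\ell)$.*

*Proof.* If $m\le D$, all pairs are already linked. Otherwise, call $x\bmod(m/D)$ the *class* of $x$. Each class has $D$ elements. The value $(Dx+a)\bmod m$ determines, and is determined by, the digit $a$ and the class of $x$.

Form a bipartite multigraph with one edge for each arc of $H$, joining the class of its tail on the left to the class of its head on the right. Its degrees are at most $D\Delta$. By König's theorem [10], a bipartite multigraph of maximum degree $r$ has a proper edge colouring with $r$ colours. Take a proper colouring with colours $0,\dots,D\Delta-1$.

For an arc $(x,y)$, let $a$ be its colour modulo $D$, and put $x'=Dx+a$ and $y'=Dy+a$ modulo $m$. Let $H'$ consist of the arcs $(x',y')$. At most $\Delta$ edges at one class have a given digit, so $H'$ again has in-degrees and out-degrees at most $\Delta$.

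If $H'$ is present, Lemma 1 applied to the walks $x,x',y',y$ makes $H$ present in depth $O(\Delta)$, since each process lies on at most $4\Delta$ of them. Moreover, $y'-x'\equiv D(y-x)\pmod m$. After $\ell$ iterations of $H\mapsto H'$, all arcs are therefore loops, which are present. Work backwards through these iterations. ∎

**Lemma 3 (Growth).** *Suppose that $B(m,D)$ is present.*

1. *If each $x$ with $m\le x<2m$ is linked to $x-m$, then $B(2m,D)$ can be made present in depth $O(D)$.*
2. *If $B(m,2)$ is present, then $B(m,2D)$ can be made present in depth $O(D)$.*

*Proof.* For an arc $(x,y)$ of $B(2m,D)$, use the walk $x,\ x\bmod m,\ y\bmod m,\ y$. For the second claim, use the walks $x,\ Dx+a,\ 2(Dx+a)+b$ modulo $m$, with $0\le a<D$ and $b\in\{0,1\}$. In both cases each process lies on $O(D)$ walks, and Lemma 1 applies. ∎

**Lemma 4 (Proxies).** *Let $R$ be the next round of a plain trace. Suppose that each process $x$ occurring in $R$ has an already existing proxy $\pi(x)$, and that:*

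- *no process is the proxy of more than four processes;*
- *each such $x$ that already exists is linked to $\pi(x)$;*
- *$\pi(x)$ and $\pi(y)$ are linked whenever an action of $R$ involves both $x$ and $y$.*

*Then, in depth $O(1)$, we can execute $R$ and link each new process to its proxy.*

*Proof.* For each message $x\to y$, link the ends of the walk $x,\pi(x),\pi(y),y$. Execute $R$. For each action $x\ \mathsf{start}\ y$, link the ends of the walk $y,x,\pi(x),\pi(y)$. In both uses of Lemma 1, a process lies on at most five walks. ∎

*Proof (Theorem 1).* Let $D$ be the power of two with $\sqrt T\le D<2\sqrt T$, and let $\ell=\lceil\log n/\log D\rceil$. Then $D\ge2$, $\ell\le T$ and $\ell\le1+2\log n/\log T$.

Number the processes $0,\dots,n-1$ in the order of the rounds in which they start. Given $m$, the *request* of an action $x\to y$ or $x\ \mathsf{start}\ y$ is the arc $(x\bmod m,\,y\bmod m)$.

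*Case $h=0$.* Let $n_t$ be the population after round $t$, and let $m_t$ be the largest power of two not exceeding $n_t$. We maintain the following invariant, which is trivial for $t=0$:

> After round $t$, $B(m_t,D)$ is present and every $x<n_t$ is linked to $x\bmod m_t$.

Put $m=m_t$. Since $n_{t+1}\le2n_t<4m$, the requests of $R_{t+1}$ have in-degrees and out-degrees at most four. Lemma 2 makes them present in depth $O(\ell)$. Apply Lemma 4 with $\pi(x)=x\bmod m$.

If $m_{t+1}=m$, the invariant now holds. Otherwise $m_{t+1}=2m$. In that case, make $B(2m,D)$ present by Lemma 3(1), and link each $x<n_{t+1}$ to $x\bmod2m$ along the walk $x,\ x\bmod m,\ x\bmod2m$. This takes depth $O(D)$ and happens at most $\log n$ times.

The total depth is $O(T\ell+D\log n)$. Since $D=O(T/\log T)$, this is within the bound.

*Case $h\ge1$.* Let $m$ be the largest power of two not exceeding $n$, and let $s=\min(h,\ell)$. We use $sm\le hn$ helpers $(x,c)$, where $x\in\mathbb Z_m$ and $c\in\{1,\dots,s\}$ is the *layer*. Before any action of $C$, do the following.

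1. The root starts $(0,1)$, and each $(0,c)$ with $c<s$ starts $(0,c+1)$. This takes depth $s$.
2. For $\mu=1,2,4,\dots,m/2$, each $(x,c)$ with $x<\mu$ starts $(x+\mu,c)$. Lemma 3(1) makes $B(2\mu,2)$ present in each layer. The walks $(x+\mu,c),(x,c),(x,c+1),(x+\mu,c+1)$ link the new helpers across consecutive layers. The total depth is $O(\log m)$.
3. Apply Lemma 3(2) repeatedly to obtain $B(m,D)$ in each layer. This takes depth $O(2+4+\dots+D)=O(D)$.
4. For $c=2,\dots,s-1$, and for all $x$ in parallel, $(x,c)$ introduces $(x,1)$ and $(x,c+1)$. Now every $(x,c)$ is linked to $(x,1)$.
5. In layer $c$, make present the requests of all rounds $t\equiv c\pmod s$. Since $n<2m$, their degrees are at most $2\lceil T/s\rceil$. The layers are disjoint, so by Lemma 2 this takes depth $O(T\ell/s)$.
6. Copy each request $(x,y)$ from its layer $c$ to layer 1 along the walk $(x,1),(x,c),(y,c),(y,1)$. Each helper lies on $O(T)$ walks, so this takes depth $O(T)$.

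Now execute the rounds of $C$ by Lemma 4, with $\pi(x)=(x\bmod m,1)$. The total depth is $O(T+T\ell/s)=O(T+T\ell/h)$, as required.

Both constructions are explicit apart from greedy colourings and bipartite edge colourings, which take polynomial time. ∎

*Proof (Theorem 2).* Fix $\log n$ initial rounds in which every existing process starts a new one. Split the resulting $n$ processes into two equal sets. In each of the remaining $T-\log n\ge T/2$ rounds, the first set sends messages to the second along an arbitrary bijection. All messages use the same expression and function.

Every trace in this family $F$ has depth $T$, so its repairs have depth at least $T$. From $r!\ge r^{r/2}$ and $\log(n/2)\ge\frac12\log n$ we get
$$\log|F|\ \ge\ \frac T2\cdot\frac n4\log\frac n2\ \ge\ \frac{Tn\log n}{16}.$$

Let $S$ be least such that every member of $F$ has a repair of depth at most $S$ with at most $hn$ helpers. In such a repair, a process takes part in at most $S$ actions and gains at most one neighbour in each. It therefore never has more than $S$ neighbours.

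Describe the repair round by round, naming each helper by its creator and its round of birth. Given the earlier rounds, each existing process has these options:

- initiate nothing;
- start its next child in the fixed initial pattern;
- start a helper;
- send to a neighbour;
- introduce two neighbours.

There are at most $3+S+S^2\le(S+2)^2$ options, and so at most $(S+2)^{2(1+h)nS}$ descriptions. A description determines the sequence of recipients of every sender, and hence the member of $F$. Therefore
$$S\log(S+2)\ \ge\ \frac{T\log n}{32(1+h)}.$$
If $S>T^2$, the claim is immediate. Otherwise $\log(S+2)\le3\log T$, and the claim follows.

For Remark 1, add the option of receiving the next message from a known process. Delivery between two processes is in order, so this determines the step. There are now at most $3+2S+S^2\le(S+2)^2$ options. Also $S\ge T$, because the root takes part in $T$ original actions. ∎

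### A.2 Runs of recursive programs

Let $C$ be a run of depth $T\ge1$ of a plain program of width $k$. Let $b(p)$ be the round in which $p$ is started, with $b(p)=0$ for the root.

The *space-time graph* $\Sigma$ has vertices $(p,t)$ for $b(p)\le t\le T$. It joins $(p,t)$ to $(p,t+1)$, and it joins $(p,t)$ to $(q,t)$ when an action of $R_t$ involves the two processes $p$ and $q$. It is connected and has maximum degree at most three. For treewidth, see [4].

**Lemma 5.** *$\Sigma$ has treewidth $O(k)$.*

*Proof.* Each instance of a body, including the main choreography, contributes a list of items. An item is an action or the part of the run produced by a call. Discard empty items and bracket each list to the right. This gives a binary tree whose leaves are the actions of $C$.

The leaves below a node form an interval of $C$, which is an item or a suffix of the list of one instance. A process started within a call does not occur outside that call. Thus any process occurring both inside and outside the interval is one of the at most $k$ names of that instance.

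Call a pair of consecutive actions of one process a *segment* of that process. At most $2k$ segments have exactly one end in the interval. Route each segment along the tree path between its two leaves. Each tree edge carries at most $2k$ segments, so each node meets at most $6k$.

Let $\Sigma_0$ have the vertices $(p,t)$ such that $p$ acts in round $t$, with an edge for each segment and for each action on two processes. In the bag of a tree node, put both ends of every segment that meets it. In the bag of a leaf, also put the vertices of its action.

Every edge lies in a bag. The bags containing a given vertex form a union of paths from its leaf. Hence this is a tree decomposition of $\Sigma_0$ of width $O(k)$. Finally, $\Sigma$ arises from $\Sigma_0$ by subdividing edges and attaching pendant paths, which preserves this bound. ∎

We use the tree-partition theorem [7] (see also [17]). *If a graph has treewidth at most $\tau\ge1$ and maximum degree at most $\Delta\ge1$, then its vertices can be mapped to the nodes of a tree so that each node has at most $24\tau\Delta$ preimages, and adjacent vertices go to equal or adjacent nodes.*

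*Proof (Theorem 3).* Let $\varphi$ be such a map from $\Sigma$ to a tree $U$, with at most $w=O(k)$ preimages per node. Since $\Sigma$ is connected, we may assume that every node and edge of $U$ is in the image. Then $U$ has maximum degree at most $3w$. Root $U$ at $\varphi(\mathrm{root},0)$. Every node counts as its own ancestor.

*Hosts.* We build a set $Z$ of nodes that is closed under lowest common ancestors, and give each of its nodes a *host*. Initially $Z$ contains the root of $U$, hosted by the root process.

Treat the other processes $q$ in order of $b(q)$. Let $\beta=\varphi(q,b(q))$, and choose $z_0\in Z$ so that $\gamma=\mathrm{lca}(\beta,z_0)$ is as deep as possible. Add $\beta$ and $\gamma$ to $Z$, and let $q$ host whichever of them are new.

This preserves closure. For an old node $z$ below $\gamma$, both $\mathrm{lca}(\beta,z)$ and $\mathrm{lca}(\gamma,z)$ equal $\gamma$. For any other old node $z$, both equal $\mathrm{lca}(z_0,z)$. Each process hosts at most two nodes.

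Let $Z_t$ be the set obtained after treating all $q$ with $b(q)\le t$. Write $[x]_t$ for the nearest ancestor of $x$ in $Z_t$, and $H_t(x)$ for the host of $[x]_t$. Call $z'\in Z_t$ a *$t$-child* of $z$ if $z$ is its nearest proper ancestor in $Z_t$.

Define a graph $O_t$ on the processes existing after round $t$. Ignoring loops, it joins:

- the hosts of $z$ and $z'$, whenever $z'$ is a $t$-child of $z$;
- each process $p$ to $H_t(\varphi(p,t))$.

*The degrees of $O_t$ are $O(w^2)$.* By closure, a node $z\in Z_t$ has at most one $t$-child below each of its children in $U$. It therefore has at most $3w$ of them.

Suppose that $[\varphi(p,t)]_t=z$. The sequence $\varphi(p,b(p)),\dots,\varphi(p,t)$ starts in $Z_t$ and moves along at most one edge at each step. Let $z'$ be its last member in $Z_t$. If $z'$ ends the sequence, then $z'=z$. Otherwise the rest of the sequence lies in one component of $U-Z_t$, all of whose nodes $x$ satisfy $[x]_t=z$. As $z'$ is adjacent to this component, it is $z$ or a $t$-child of $z$.

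Thus $p$ has a vertex mapped to one of at most $3w+1$ nodes determined by $z$. There are at most $w(3w+1)$ such processes $p$, and the degree bound follows.

*The next edges are nearby.* Fix $t<T$ and write $H=H_t$. Let $\delta$ denote distance in the graph $O_t^+$ obtained by adding to $O_t$ the processes and edges created by the starts of $R_{t+1}$. We need four facts.

(a) If $x,y$ are equal or adjacent in $U$, then $\delta(H(x),H(y))\le1$. Indeed, $[x]_t$ and $[y]_t$ are equal, or one is a $t$-child of the other.

(b) If $b(p)\le t+1$, then $\delta(p,H(\varphi(p,t+1)))\le4$. For $b(p)\le t$, the definition of $O_t$ and (a) give the bound 2. For a new process, pass to its creator, use that bound, and apply (a) once more.

(c) If $z\in Z_{t+1}$, then $\delta(\mathrm{host}(z),H(z))\le4$. For $z\in Z_t$ the distance is zero. Otherwise $z$ is the node $\beta$ or $\gamma$ of its host $q$, and $b(q)=t+1$. By the choice of $\gamma$, the node $z$ lies between $\beta$ and $[\beta]_t$. So $H(z)=H(\beta)$, and (b) applies.

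(d) $H([x]_{t+1})=H(x)$ for every node $x$, because $Z_t\subseteq Z_{t+1}$.

Suppose that $z'$ is a $(t+1)$-child of $z$, and let $x$ be the parent of $z'$ in $U$. Then $z=[x]_{t+1}$. By (a), (c) and (d), the hosts of $z$ and $z'$ are at distance at most 9. By (b), (c) and (d), each $p$ is within distance 8 of $H_{t+1}(\varphi(p,t+1))$. By (a) and (b), the two processes of a message in $R_{t+1}$ are within distance 9.

*The repair.* The graph $O_0$ has no edges. Suppose that $O_t$ is present, and execute the starts of $R_{t+1}$. For each edge of $O_{t+1}$ and each pair that communicates in $R_{t+1}$, choose a path of length at most 9 in $O_t^+$ between its ends.

The degrees of $O_t^+$ are $O(w^2)$, so each process lies on $k^{O(1)}$ of these paths. Lemma 1 links their ends in depth $k^{O(1)}$. Now $O_{t+1}$ is present, and the rest of $R_{t+1}$ can be executed. Summing over the rounds proves the theorem. ∎

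### A.3 Inference in the source

In the two constructions below, no action relies on an edge produced by an earlier call. We therefore specify only input graphs. For the output graphs one can take any fixed point of the monotone equations that the typing rules impose on graphs over the parameters.

*Proof (Theorem 4).* For (1), after each $p\ \mathsf{start}\ q$, let $p$ introduce $q$ to every other name in scope. The names in scope then always form a clique, so the program is typable with complete input graphs. A run of depth $T$ has at most $T2^T$ actions, and each is replaced by at most $k$.

For (2), fix a placement. Only $p$ is in scope outside the else-branch, so all introductions lie in that branch and involve all of $p,q,r$. A call has one argument and cannot connect two of these names. Thus some introduction $\iota$ lies after $p\ \mathsf{start}\ q$ and before $q\to r$. Reordering preserves the order of items that share a name. Choose a pair of calls $(A,B)$ by the first case that applies.

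- If $\iota$ precedes $A_3$, take $(A_1,A_3)$. These are joined through $p\ \mathsf{start}\ q$ and $\iota$.
- If $\iota$ follows $A_3$ and precedes $A_2$, take $(A_3,A_2)$. These are joined through $\iota$.
- If $\iota$ follows $A_2$, take $(A_2,A_4)$. These are joined through $\iota$ and $q\to r$.

Define runs $\rho_d$ of $X$ recursively. The run $\rho_0$ takes the then-branch. The run $\rho_{d+1}$ takes the else-branch, and uses $\rho_d$ in $A$ and $B$ and $\rho_0$ in the other two calls.

In $P$, no chain meets both $A$ and $B$. Indeed, the only action of $r$ before $A_3$ is its start, which precedes $A_1$ and $A_2$. The only action of $p$ after $A_2$ is the final message, which follows $A_4$. Outside $A$ and $B$, the run $\rho_{d+1}$ has seven actions. Hence $\rho_d$ has depth at most $7d+1$.

In the placement, we claim that $\rho_d$ has a chain of length at least $2^d$ whose first and last actions involve the argument of the call. For $d=0$, take the test. For $d+1$, take such chains in $A$ and $B$, and join them as indicated above. If $A=A_3$, prepend $p\ \mathsf{start}\ r$. If $B=A_3$, append $q\to r$. In all cases, finish with $q\to p$. The resulting chain begins and ends at $p$ and has length at least $2^{d+1}$. ∎

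*Proof (Theorem 5).*

*Typing.* After step 1, every new helper is connected to $p$ and to its partner. In step 2, the input path $p,a_c,b_c,q_c$ justifies the two introductions that connect $p$ and $q_c$. This in turn justifies the selection and the introductions that follow it. Every helper is now connected to the first name of its lineage.

By induction along $C_i$, a helper is connected to each later name of its lineage immediately after that name is started. When a demand $(u,v)$ with helpers $a,b$ is reached, the path $u,a,b,v$ is therefore present. For a message, this justifies the two inserted introductions and the message itself. For a call, these paths form the input graph of the callee.

So the translation is typable. Erasing the introductions and the starts of helpers from one of its runs gives the original run, so it is a repair.

*Projection.* Each body has one conditional, decided by $p$. The parameters $a_c$ and $b_c$ perform the same actions in both branches. The parameter $q_c$ first receives the name of $p$ from $b_c$ in both branches, and then receives from $p$ a label that distinguishes them. All these behaviours merge. Every other process is started within one branch, and its code is part of its creator's code for that branch.

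*Depth.* Divide a translated run into consecutive *blocks*, one for each original action. Step 1 belongs to the preceding test. Each iteration of step 2 belongs to its selection. Each introduction of step 3 belongs to the start or message for which it was inserted. For step 1 of the main choreography, imagine one extra test at the root before the run. Each block has $O(N)$ actions, and the only original processes in it are those of its original action.

A helper occurs in the blocks of the following actions, in this order:

- the test at which it is created;
- the selection sent to the first name of its lineage, unless that name is $p$;
- the starts along its lineage;
- the message that it serves, or the selection that it serves in the callee.

The last of these involves its target. Consecutive actions in this list thus share an original process, so they form a chain of the original run.

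Consequently, if two different blocks share any process, their original actions lie on a chain of the original run. Every chain of the translated run therefore visits only blocks whose original actions lie on one original chain. This shows that no dependency between original actions is added, and clearly none is removed. It also shows that a chain visits at most $T+1$ blocks, so the depth is $O(N(T+1))$. ∎
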